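# Connectivity of real tensors with prescribed higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of all real tensors of order $d\ge3$ whose principal matricizations have prescribed Gram matrices. For every $k\ge-1$, we prove that the normalized, ordered squares of higher-order singular values for which this set is $k$-connected form a convex polytope, which we describe by rank conditions. The case $k=-1$ is the known convexity theorem for feasible singular values. One inequality in the multilinear rank and the largest singular values is sufficient for $k$-connectedness, and in particular for feasibility. Its constant is optimal up to a factor of two. Modulo orthogonal transformations, there are fewer than $4^{n_1+\dots+n_{d-2}}$ components for mode sizes $n_1\le\dots\le n_d$, and $2^q$ components occur for $2q\times2q\times4q^2$ tensors. For $2\times\dots\times2$ tensors we determine this number for all feasible singular values. Finally, we show that a regularized Newton method drives the residual to zero for every nonzero feasible target and almost every starting tensor.

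**Keywords:** Tensors · higher-order singular value decomposition · moment polytope · connectivity · Newton method

## 1 Introduction

Hackbusch and Uschmajew [13] asked which higher-order singular values a real tensor can have, and to what extent they determine the tensor. Hackbusch, Kressner and Uschmajew [12] approached the first question through the quadratic map $\Phi$ that assigns to a tensor the Gram matrices of its matricizations. They proved that $\Phi$ is generically a submersion when the mode sizes are equal, and that a Newton method for $\Phi(\mathbf X)=G$ converges quadratically near regular solutions. Both results are local. The present work concerns the solution set of this equation as a whole.

Two matrices with the same singular values are orthogonally equivalent. For complex tensors of higher order, Kirwan's connectedness theorem [16, 17] provides a substitute: two tensors with the same singular values can be deformed into each other without changing these values. For real tensors this fails already in size $2\times2\times2$, even if orthogonal transformations are allowed. We determine when the real solution set is connected, how highly connected it is, and what its components are. The same analysis yields a globally convergent variant of the Newton method.

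### 1.1 Notation

Throughout, $d\ge3$ and $n_1,\dots,n_d\ge2$. Let $V=\mathbb R^{n_1\times\dots\times n_d}$, with complexification $V_{\mathbb C}$ and index set $\mathcal I=[n_1]\times\dots\times[n_d]$. All norms are Frobenius norms. We write

- $M^{(j)}_{\mathbf X}$ for the $j$th principal matricization, and $G^{(j)}_{\mathbf X}=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^*$ for its Gram matrix;
- $\Phi(\mathbf X)=(G^{(1)}_{\mathbf X},\dots,G^{(d)}_{\mathbf X})$, which for real $\mathbf X$ lies in the space $\mathscr P$ of tuples of symmetric matrices with equal traces;
- $g\cdot\mathbf X=(g^{(1)}\otimes\dots\otimes g^{(d)})\mathbf X$ and $\widehat A\mathbf X=\sum_j(I\otimes\dots\otimes A^{(j)}\otimes\dots\otimes I)\mathbf X$ for tuples $g$ and $A$ of matrices;
- $E^{(j)}_{pq}$ for the matrix unit $e_pe_q^T$ acting on mode $j$;
- $B$ for the group of tuples of invertible complex lower triangular matrices, $U\subset B$ for the tuples with unit diagonals, and $D\subset B$ for the diagonal tuples with entries $\pm1$.

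A *configuration* is a tuple $\lambda=(\lambda^{(1)},\dots,\lambda^{(d)})$ of nonincreasing, nonnegative vectors $\lambda^{(j)}\in\mathbb R^{n_j}$ with a common sum $|\lambda|$. It is *normalized* if $|\lambda|=1$. We set $\lambda^{(j)}_{n_j+1}=0$ and denote by $\Lambda$ the corresponding tuple of diagonal matrices. The configuration of a tensor consists of its squared higher-order singular values.

For $S\subseteq\mathcal I$, let $V_S$ be the space of tensors supported in $S$. Let $\operatorname{cone}S$ be the convex cone generated by the tuples $(e_{w_1},\dots,e_{w_d})$ with $w\in S$. For a tuple $a$ of vectors we put $a(w)=\sum_ja^{(j)}_{w_j}$.

## 2 Problem statement

After orthogonal transformations, prescribed Gram matrices may be assumed diagonal and ordered.

**Definition 2.1.** *For a configuration $\lambda$, let*
$$F(\lambda)=\{\mathbf X\in V:\Phi(\mathbf X)=\Lambda\}.$$
*We call $\lambda$ feasible if $F(\lambda)\ne\emptyset$. We denote by $c(\lambda)$ the number of connected components of the space of real tensors with configuration $\lambda$, taken modulo $O(n_1)\times\dots\times O(n_d)$.*

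A space is *$k$-connected* if it is nonempty and its homotopy groups $\pi_0,\dots,\pi_k$ are trivial. Thus $(-1)$-connected means nonempty, and $0$-connected means path-connected.

**Problem 2.2.** *For which $\lambda$ is $F(\lambda)$ $k$-connected? What determines $c(\lambda)$, and how large can it be?*

Define the *defect* of $S\subseteq\mathcal I$ by
$$\delta(S)=\min_{\mathbf X\in V_S}\operatorname{codim}T_S(\mathbf X),\qquad T_S(\mathbf X)=V_S+\operatorname{span}\{E^{(j)}_{pq}\mathbf X:\ p>q,\ j\in[d]\}.\tag{2.1}$$
This is the generic corank of a matrix whose entries are variables and zeros. The first question has the following answer.

**Theorem 2.3.** *Let $k\ge-1$ and $\lambda\neq0$. Then $F(\lambda)$ is $k$-connected if and only if*
$$\lambda\in\operatorname{cone}S\quad\text{for all }S\subseteq\mathcal I\text{ with }\delta(S)\le k+1.\tag{2.2}$$
*In particular, the normalized configurations with this property form a rational convex polytope $\mathfrak P_k$, possibly empty.*

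Condition (2.2) involves many sets $S$. A large part of $\mathfrak P_k$ is described by a single inequality.

**Theorem 2.4.** *Let $k\ge-1$, let $\lambda$ be normalized, and let $r_j$ be the number of nonzero entries of $\lambda^{(j)}$. If*
$$\sum_{j=1}^d(2r_j+k-1)\prod_{i\ne j}\lambda_1^{(i)}<1,\tag{2.3}$$
*then $\lambda$ is feasible and $F(\lambda)$ is $k$-connected. For each $k$, the assertion becomes false if the right-hand side is replaced by a constant larger than $2$.*

Inequality (2.3) resembles the necessary condition $r_j\le\prod_{i\ne j}r_i$, with the stable ranks $1/\lambda^{(i)}_1$ in place of the ranks on the right. For $n\times\dots\times n$ tensors, it shows that every normalized configuration with entries at most $(2dn)^{-1/(d-1)}$ is feasible and has a connected solution set.

For the second question, call a configuration *rigid* if the complex tensors with this configuration form a single orbit of $U(n_1)\times\dots\times U(n_d)$.

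**Theorem 2.5.** *Let $n_1\le\dots\le n_d$.*

(i) *For every feasible $\lambda$ there is a rigid configuration $\rho$, possibly zero, such that the components of $F(\lambda)$ are in bijection with those of $F(\rho)$. The number $c(\lambda)$ equals the number of orthogonal equivalence classes of real tensors with configuration $\rho$.*

(ii) *One always has $c(\lambda)<4^{n_1+\dots+n_{d-2}}$.*

(iii) *For $2q\times2q\times4q^2$ tensors, the value $c(\lambda)=2^q$ occurs.*

Hence the maximum of $c(\lambda)$ over all third-order formats with smallest mode size $m$ is $2^{\Theta(m)}$. For binary tensors we can be fully explicit.

**Theorem 2.6.** *Let $n_1=\dots=n_d=2$ and let $\lambda$ be normalized and feasible. Put $p_j=\lambda^{(j)}_2$, and order the modes so that $p_1\ge\dots\ge p_d$. Then $c(\lambda)=2$ if*
$$p_1+p_2+p_3>1+2(p_4+\dots+p_d),$$
*and $c(\lambda)=1$ otherwise.*

The convergence result for the Newton method is Theorem 7.1.

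### 2.1 Relation to earlier work

For $k=-1$, the convexity in Theorem 2.3 follows from Kirwan's theorem [17] and its real version by O'Shea and Sjamaar [23]. Descriptions of $\mathfrak P_{-1}$ are due to Franz [10], Klyachko [18], and Vergne and Walter [27], among others. See [19, 24] for the connection with singular values of tensors.

Connectivity of real solution sets has mainly been studied for frames. Cahill, Mixon and Strawn [6] proved the frame homotopy theorem; see also [2, 21]. The closest work is that of Caine, Needham and Shonkwiler [7]. They retract a set of semistable frames onto the Parseval frames with prescribed norms, exclude spurious local minima, and obtain sufficient conditions for the vanishing of homotopy groups. We use the same principle, which goes back to [16], and combine it with a duality argument to obtain a necessary and sufficient condition.

Proposition 2.7 below is known in essence [5, 9, 10]. We include a proof that covers irrational $\lambda$. The construction of $\rho$ in Section 5.1 follows the splitting of a divisor into fixed and movable parts [15].

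### 2.2 Equivalent formulation using triangular scalings

A polynomial $f\ne0$ on $V_{\mathbb C}$ is a *highest weight vector* of weight $\omega$ if
$$f(b\cdot\mathbf X)=\prod_{j,i}(b^{(j)}_{ii})^{\omega^{(j)}_i}f(\mathbf X)\qquad\text{for all }b\in B.$$
Then $\omega$ is an integral configuration, and $f$ is homogeneous of degree $|\omega|$. For a fixed configuration $\lambda$, put
$$\varphi_{\mathbf X}(b)=\|b\cdot\mathbf X\|^2-\sum_{j,i}\lambda_i^{(j)}\log|b^{(j)}_{ii}|^2 .$$

**Proposition 2.7.** *For $\mathbf X\in V_{\mathbb C}$ the following are equivalent:*

(a) *$\lambda$ is a nonnegative combination of weights of highest weight vectors that do not vanish at $\mathbf X$;*

(b) *$\varphi_{\mathbf X}$ is bounded below on $B$;*

(c) *$\lambda\in\operatorname{cone}\operatorname{supp}(u\cdot\mathbf X)$ for all $u\in U$.*

*Proof.* Suppose $\lambda=\sum_lt_l\omega_l$, where $t_l>0$ and $\omega_l$ is the weight of some $f_l$ with $f_l(\mathbf X)\ne0$. Then
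$$\varphi_{\mathbf X}(b)=\|b\cdot\mathbf X\|^2-\sum_lt_l\log\frac{|f_l(b\cdot\mathbf X)|^2}{|f_l(\mathbf X)|^2}\ \ge\ -C+\sum_lt_l\log|f_l(\mathbf X)|^2,\tag{2.4}$$
where $C$ depends only on the $f_l$ and $t_l$. So (a) implies (b).

If (c) fails for some $u$, there is a tuple $a$ with $a(w)\ge0$ on $\operatorname{supp}(u\cdot\mathbf X)$ and $\langle a,\lambda\rangle<0$. Then $\varphi_{\mathbf X}(e^{-t\operatorname{diag}a}u)\to-\infty$ as $t\to\infty$. So (b) implies (c).

The configurations satisfying (c) form a rational polyhedral cone. It therefore suffices to deduce (a) for integral $\lambda$ with $m=|\lambda|>0$. Let $v$ be a $B$-eigenvector of weight $-\lambda$ in a rational representation of $\prod_jGL(n_j,\mathbb C)$, and put $z=\mathbf X^{\otimes m}\otimes v$.

Suppose that a one-parameter subgroup drives $z$ to zero. This property is preserved under conjugation by the associated parabolic subgroup, whose intersection with $B$ contains a maximal torus. We may thus take the subgroup to be $u^{-1}t^{\operatorname{diag}a}u$ with $u\in U$. Then $m\,a(w)>\langle a,\lambda\rangle$ on $\operatorname{supp}(u\cdot\mathbf X)$, which contradicts (c).

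By the Hilbert–Mumford criterion [22], some nonconstant homogeneous invariant $p$ has $p(z)\ne0$. Now $\mathbf Y\mapsto p(\mathbf Y^{\otimes m}\otimes v)$ is a highest weight vector of weight $(\deg p)\lambda$ that does not vanish at $\mathbf X$. □

Let $N(\lambda)\subseteq V_{\mathbb C}$ be the set of tensors that violate these conditions. By (a), it is Zariski closed and $B$-invariant. By (c),
$$N(\lambda)=\bigcup_{S:\ \lambda\notin\operatorname{cone}S}U\cdot(V_S)_{\mathbb C}.\tag{2.5}$$

**Proposition 2.8.** *The set $F(\lambda)$ is contained in $V\setminus N(\lambda)$, and the inclusion is a weak homotopy equivalence.*

*Proof.* In terms of the positive definite tuple $P=b^*b$, we have
$$\varphi_{\mathbf X}=\langle\mathbf X,P\cdot\mathbf X\rangle+\sum_{j,r}(\lambda^{(j)}_r-\lambda^{(j)}_{r+1})\log\det\nolimits_r\big((P^{(j)})^{-1}\big),$$
where $\det_r$ is the leading principal minor of order $r$. Equip the positive definite tuples with the usual metric of nonpositive curvature. Its geodesics are $b^*e^{tA}b$ with Hermitian $A$, and they have speed $\|A\|$.

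Along a geodesic, the first term and all the minors are nonnegative combinations of exponentials, the latter by the Cauchy–Binet formula. Hence $\varphi_{\mathbf X}$ is geodesically convex. Its derivative at $t=0$ is $\langle A,\Phi(b\cdot\mathbf X)-\Lambda\rangle$. For $\mathbf X\in F(\lambda)$ it is therefore minimal at $P=I$, so that $\mathbf X\notin N(\lambda)$.

Now let $\mathbf X\in V\setminus N(\lambda)$ and $\tau\ge0$. On real positive definite tuples, the function
$$\tau\varphi_{\mathbf X}(P)+\tfrac12\operatorname{dist}(P,I)^2$$
is coercive and strictly geodesically convex. Write its minimizer as $P_\tau=b_\tau^Tb_\tau$, with $b_\tau\in B$ real and with positive diagonals. Put $\mathbf X_\tau=b_\tau\cdot\mathbf X\in V\setminus N(\lambda)$.

On any compact subset of $V\setminus N(\lambda)$, inequality (2.4) gives a uniform bound $\varphi_{\mathbf X}(I)-\inf\varphi_{\mathbf X}\le C$. Hence $\operatorname{dist}(P_\tau,I)^2\le2\tau C$. Together with uniqueness, this shows that $\mathbf X_\tau$ is continuous in $(\tau,\mathbf X)$. The optimality condition gives
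$$\tau\|\Phi(\mathbf X_\tau)-\Lambda\|=\operatorname{dist}(P_\tau,I)\le\sqrt{2\tau C}.$$
Moreover, $\mathbf X_0=\mathbf X$, and tensors in $F(\lambda)$ do not move.

The map $\Phi$ is proper. So $F(\lambda)$ is nonempty whenever $V\setminus N(\lambda)$ is, and every compact subset of $V\setminus N(\lambda)$ is deformed into an arbitrarily small neighborhood of $F(\lambda)$. As a compact real algebraic set, $F(\lambda)$ is a neighborhood retract [3]. Sufficiently close to $F(\lambda)$, the segment from a point to its image under the retraction avoids $N(\lambda)$. Thus every map of a disc into $V\setminus N(\lambda)$ with boundary in $F(\lambda)$ can be deformed into $F(\lambda)$, keeping the boundary fixed. □

## 3 Proof of Theorem 2.3 (the polytopes $\mathfrak P_k$)

For $\lambda\ne0$, let
$$\kappa(\lambda)=\min\{\delta(S):\lambda\notin\operatorname{cone}S\}.$$
We have to show that $F(\lambda)$ is $k$-connected exactly when $\kappa(\lambda)\ge k+2$.

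The differential of $(u,\mathbf X)\mapsto u\cdot\mathbf X$ on $U\times V_S$ has image $u\cdot T_S(\mathbf X)$. Its generic rank is the same over $\mathbb R$ and over $\mathbb C$. By (2.5), the complex codimension of $N(\lambda)$ and the real codimension of $Z=N(\lambda)\cap V$ are therefore both equal to $\kappa=\kappa(\lambda)$.

If $\kappa=0$, then $Z=V$ and $F(\lambda)$ is empty. Let $\kappa\ge1$. By transversality, $V\setminus Z$ is $(\kappa-2)$-connected. On the other hand, a nonempty real algebraic set has a nonzero fundamental class in its top Borel–Moore homology group with coefficients in $\mathbb Z/2$ [4]. Alexander duality gives
$$\widetilde H^{\kappa-1}(V\setminus Z;\mathbb Z/2)\cong H^{\mathrm{BM}}_{\dim V-\kappa}(Z;\mathbb Z/2)\ne0 .$$
So $V\setminus Z$ is not $(\kappa-1)$-connected. Proposition 2.8 transfers both statements to $F(\lambda)$. □

As a by-product of convexity, we settle [12, Conjecture 2.3] for unequal mode sizes, under our standing assumption $n_j\ge2$. For complex tensors of order three, the underlying dimension statement is in [27].

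**Corollary 3.1.** *If $n_j\le\prod_{i\ne j}n_i$ for all $j$, then $\mathfrak P_{-1}$ has nonempty interior among the normalized configurations. The configuration of almost every tensor of norm one is an interior point.*

*Proof.* Let $n_1\le\dots\le n_d$, and suppose that $\langle a,\lambda\rangle$ is constant on $\mathfrak P_{-1}$. We may assume $a_1^{(j)}=0$ for all $j$, and must show $a=0$. A rank-one tensor shows that the constant is zero.

Let $g_j(r)$ be the mean of the first $r$ entries of $a^{(j)}$. An $r\times r$ identity matrix placed in modes $i$ and $j$ gives $g_i(r)+g_j(r)=0$ for $r\le n_i,n_j$. Using the three modes $j,d-1,d$, we obtain $g_j=0$ for $j\le d-2$.

For $r<n_{d-1}$, consider the tensor with nonzero entries
$$\mathbf X(1,\dots,1,i,i)=\sqrt{r+1-i},\qquad\mathbf X(2,1,\dots,1,i,i+1)=\sqrt i\qquad(i\le r).$$
Its last two Gram matrices are multiples of projectors of ranks $r$ and $r+1$. Hence $g_{d-1}(r)=-g_d(r+1)=g_{d-1}(r+1)$, so $g_{d-1}=0$. Since $G^{(d)}_{\mathbf X}$ can be any positive semidefinite matrix, $a=0$.

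Consequently $\Phi(V)$ has interior points in $\mathscr P$. By Sard's theorem, $\Phi'(\mathbf X)$ maps onto $\mathscr P$ for some $\mathbf X$, and [12, Proposition 2.7] gives the second claim. □

## 4 Proof of Theorem 2.4 (an explicit sufficient condition)

Suppose that $F(\lambda)$ is not $k$-connected. By Theorem 2.3 there are $S$ and $\mathbf X\in V_S$ with $\lambda\notin\operatorname{cone}S$ and $\operatorname{codim}T_S(\mathbf X)\le k+1$. Choose $a$ with $a(w)>0$ on $S$ and $\langle a,\lambda\rangle=0$. After adding constants with sum zero to the vectors $a^{(j)}$, we have $\langle a^{(j)},\lambda^{(j)}\rangle=0$ for each $j$.

Write $x_\pm=\max(\pm x,0)$ and
$$\pi_j=\prod_{i\ne j}\lambda_1^{(i)},\qquad \mu_j=\sum_i\lambda^{(j)}_i(a^{(j)}_i)_\pm,\qquad \mu=\sum_{w\in\mathcal I}a(w)_-\prod_j\lambda^{(j)}_{w_j}.$$
Both signs give the same $\mu_j$. Under the product distribution, $a(w)$ is a sum of independent centered random variables. Jensen's inequality therefore gives $\mu_j\le\mu$.

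**Case $\mu=0$.** Here $a(w)=0$ on the box $[r_1]\times\dots\times[r_d]$. So $S$ misses this box, and all tensors in $T_S(\mathbf X)$ vanish on it. Thus $k+1\ge r_1\cdots r_d$. Since $r_i\lambda_1^{(i)}\ge1$, the first term in (2.3) is already at least one.

**Case $\mu>0$.** Fix a box $Q=[m_1]\times\dots\times[m_d]$ and a number $s>0$. Project $T_S(\mathbf X)$ onto the coordinates $w\in Q$ with $a(w)\le-s$. The image has codimension at most $k+1$, and $V_S$ is mapped to zero.

The tensor $E^{(j)}_{pq}\mathbf X$ is supported on indices with $w_j=p$ and $a(w)>a^{(j)}_p-a^{(j)}_q$. It can contribute to the image only if $p\le m_j$ and $a^{(j)}_q-a^{(j)}_p>s$. Therefore
$$\#\{w\in Q:a(w)\le-s\}\le\sum_j\#\{q<p\le m_j:a^{(j)}_q-a^{(j)}_p>s\}+k+1 .$$
Integrate this over $0<s\le\max_Qa(w)_-$, and use $\max_Qa(w)_-\le\sum_j\sum_{p\le m_j}(a^{(j)}_p)_-$. We obtain
$$\sum_{w\in Q}a(w)_-\le\sum_j\Big(\sum_{q<p\le m_j}(a^{(j)}_q-a^{(j)}_p)_++(k+1)\sum_{p\le m_j}(a^{(j)}_p)_-\Big).$$
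Now multiply by $\prod_j(\lambda^{(j)}_{m_j}-\lambda^{(j)}_{m_j+1})\ge0$ and sum over all boxes. The sums telescope to
$$\mu\le\sum_j\pi_j\Big(\sum_{q<p\le r_j}\lambda^{(j)}_p(a^{(j)}_q-a^{(j)}_p)_++(k+1)\mu_j\Big).$$
For $q<p$, the ordering of $\lambda^{(j)}$ gives
$$\lambda^{(j)}_p(a^{(j)}_q-a^{(j)}_p)_+\le\lambda^{(j)}_q(a^{(j)}_q)_++\lambda^{(j)}_p(a^{(j)}_p)_- .$$
So the inner sum is at most $2(r_j-1)\mu_j$. Using $\mu_j\le\mu$ and dividing by $\mu$, we find $1\le\sum_j\pi_j(2r_j+k-1)$. Again (2.3) fails.

**Sharpness.** Take the format $m\times m\times(m^2-k)$ with constant vectors $\lambda^{(j)}$. If $M^{(3)}_{\mathbf X}$ has linearly dependent rows, some $u\in U$ makes one of them zero, and so $\mathbf X\in N(\lambda)$. These tensors have codimension $k+1$. Hence $F(\lambda)$ is not $k$-connected, while the left-hand side of (2.3) tends to $2$ as $m\to\infty$. □

## 5 Proof of Theorem 2.5 (the components)

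The stabilizer of $\Lambda$ in $\prod_jO(n_j)$ is a product of orthogonal groups, and each of its components meets $D$. Hence $c(\lambda)$ is the number of $D$-orbits on the set of components of $F(\lambda)$.

### 5.1 Reduction to a rigid configuration

The algebra spanned by the highest weight vectors is finitely generated [11]. Since $B$ is connected, the irreducible factors of a highest weight vector are again highest weight vectors. We can thus choose pairwise nonproportional, irreducible generators $f_1,\dots,f_s$, with weights $\omega_1,\dots,\omega_s$. By Proposition 2.7,
$$\mathbf X\notin N(\lambda)\iff\lambda\in\operatorname{cone}\{\omega_l:f_l(\mathbf X)\ne0\}.\tag{5.1}$$
In particular, the feasible configurations form the cone generated by all $\omega_l$. For feasible $\lambda$, define
$$J=\{l:\lambda\notin\operatorname{cone}\{\omega_i:i\ne l\}\},\qquad h=\prod_{l\in J}f_l,\qquad\rho=\sum_{l\in J}\omega_l .$$

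**Lemma 5.1.** *Suppose $\sum_lx_l\omega_l=\sum_ly_l\omega_l$, where $x,y\ge0$ and $x$ is supported in $J$. Then $x=y$. If $x$ is integral, this configuration is rigid.*

*Proof.* Suppose $z=y-x\ne0$. Since $\sum_lz_l|\omega_l|=0$, the vector $z$ has negative entries, and they all lie in $J$. Write $\lambda=\sum_lt_l\omega_l$ with $t\ge0$. For the largest $\theta$ with $t+\theta z\ge0$, some entry of $t+\theta z$ with index in $J$ vanishes. This contradicts the definition of $J$.

For an integral configuration $\nu$, let $W_\nu$ be the space spanned by the highest weight vectors of weight $\nu$. For $\nu\ne0$, the Kempf–Ness correspondence [16, 22] identifies the unitary equivalence classes of complex tensors with configuration $\nu$ with the points of $\operatorname{Proj}\bigoplus_{m\ge0}W_{m\nu}$. If $\nu=\sum_lx_l\omega_l$, the first part shows that each $W_{m\nu}$ is spanned by a single monomial in the $f_l$. So this variety is a point. The case $\nu=0$ is trivial. □

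By (5.1) and Lemma 5.1, we have $N(\rho)=\{h=0\}\subseteq N(\lambda)$. At any other point of $N(\lambda)$, at least two of the $f_l$ vanish. Such points form a set of codimension at least two, whose removal does not change the components of an open subset of $V$. Proposition 2.8 now gives $D$-equivariant bijections
$$\pi_0F(\lambda)\cong\pi_0(V\setminus N(\lambda))\cong\pi_0(V\setminus\{h=0\})\cong\pi_0F(\rho).\tag{5.2}$$
Hence $c(\lambda)=c(\rho)$. Parts (i) and (ii) follow from the rigidity of $\rho$ and the next lemma.

### 5.2 Counting real forms

**Lemma 5.2.** *Let $m=n_1+\dots+n_{d-2}$. The real tensors unitarily equivalent to a given $\mathbf X\in V$ fall into at most $2^{2m-1}$ orthogonal equivalence classes.*

*Proof.* For $g\in\prod_jU(n_j)$, let $g'\in U(m)$ be the block diagonal matrix formed by the first $d-2$ factors. Put $L=\{g':g\cdot\mathbf X=\mathbf X\}$, and let $\tau$ denote complex conjugation on $\mathbb C^m$. Then $\Gamma=L\cup L\tau$ is a compact Lie group. If $\mathbf Y=g\cdot\mathbf X$ is real, then $g^{-1}\bar g$ fixes $\mathbf X$. So $s=(g')^{-1}\tau g'$ is an involution in $L\tau$.

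*Step 1: conjugate involutions give orthogonally equivalent tensors.* Let $\mathbf Y_i=g_i\cdot\mathbf X$ be real for $i=1,2$. If the involutions $s_1,s_2$ are conjugate in $\Gamma$, they are conjugate by an element of $L$. Multiplying $g_2$ by an element fixing $\mathbf X$, we may assume $s_1=s_2$. Then $g_2'(g_1')^{-1}$ is real.

After an orthogonal transformation, $\mathbf Y_1$ and $\mathbf Y_2$ thus differ only by unitary transformations of the last two modes. Their corresponding $n_{d-1}\times n_d$ slices $Y_1,Y_2$ all satisfy
$$Y_2Q=PY_1,\qquad Y_2^TP=QY_1^T\tag{5.3}$$
with one pair of unitary matrices $P,Q$. These equations are linear with real coefficients. So they also have a real invertible solution, namely $(\operatorname{Re}P+t\operatorname{Im}P,\ \operatorname{Re}Q+t\operatorname{Im}Q)$ for generic real $t$. For such a solution, (5.3) implies $P^TPY_1=Y_1Q^TQ$. The same relation then holds for the square roots, and hence the orthogonal polar factors of $P$ and $Q$ satisfy (5.3) as well.

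*Step 2: counting involutions.* Let $T$ be a maximal torus of $\Gamma$. Let $\Pi$ be the preimage in $N_\Gamma(T)$ of a Sylow 2-subgroup of $N_\Gamma(T)/T$. Since $\Gamma/N_\Gamma(T)$ has Euler characteristic one, $\Gamma/\Pi$ has odd Euler characteristic. Every involution therefore has a fixed point on $\Gamma/\Pi$, which means that it is conjugate into $\Pi$.

Put $\Pi_0=\Pi\cap L$. Let $A$ be maximal among the abelian subgroups of $\Pi_0$ that contain $T$ and are normal in $\Pi$. Then $A$ is its own centralizer in $\Pi_0$. Otherwise, the centralizer modulo $A$ would contain a nontrivial central element of the finite 2-group $\Pi/A$, and $A$ could be enlarged.

Thus $\Pi_0/A$ faithfully permutes the characters of $A$ that occur in $\mathbb C^m$. As a 2-subgroup of the symmetric group on $m$ letters, it has order at most $2^{m-1}$. So $\Pi\cap L\tau$ consists of at most $2^{m-1}$ cosets of $A$.

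If such a coset contains an involution $s$, then its involutions are the elements $zs$ with $z\in Z=\{z\in A:szs=z^{-1}\}$. Conjugation by $y\in Z$ sends $zs$ to $y^2zs$. Since $Z$ is a closed subgroup of an $m$-dimensional torus, $|Z/Z^2|\le2^m$. Altogether there are at most $2^{m-1}2^m$ conjugacy classes. □

### 5.3 Exponentially many components

Up to an orthogonal transformation of the third mode, a $2q\times2q\times4q^2$ tensor is the same as a positive semidefinite matrix
$$R=(M^{(3)}_{\mathbf X})^TM^{(3)}_{\mathbf X}\quad\text{on }\mathbb R^{2q}\otimes\mathbb R^{2q}.$$
Its eigenvalues are $\lambda^{(3)}$, and its partial traces are the first two Gram matrices.

Split $\mathbb R^{2q}$ into coordinate planes $H_1,\dots,H_q$. Let $\alpha$ and $\beta$ act on $H_s$ as the scalars $2q(q-s)$ and $2(q-s)$, respectively. The matrix $E=\alpha\otimes I+I\otimes\beta$ has the eigenspaces $H_s\otimes H_t$, and its distinct eigenvalues differ by at least two. Consider
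$$R_0=E+R_1\oplus\dots\oplus R_q,\tag{5.4}$$
where $R_s$ is a rank-two orthogonal projector on $H_s\otimes H_s$ whose partial traces are both $I_2$. An example is $\operatorname{diag}(1,0,0,1)$. The partial traces of $R_0$ are diagonal and ordered, with eigenspaces $H_1,\dots,H_q$. Let $\lambda$ be the configuration of $R_0$.

Suppose that $R$ has the same eigenvalues and partial traces as $R_0$. Since $\operatorname{tr}(RE)$ depends only on the partial traces,
$$\operatorname{tr}(RE)=\operatorname{tr}(R_0E)=\sum_i\lambda_i(R)\lambda_i(E),$$
with eigenvalues in decreasing order. Equality in this trace inequality forces a common eigenbasis that orders both spectra decreasingly [26]. So $R$ preserves each $H_s\otimes H_t$ and has the same eigenvalues there as $R_0$. It follows that $R$ is again of the form (5.4).

The remaining orthogonal transformations act on each $R_s$ separately, through $O(2)\times O(2)$. The space of equivalence classes is therefore the $q$th power of the corresponding space for $2\times2\times2$ tensors with scalar Gram matrices. That space has two components by Theorem 2.6, whose proof below uses only Section 5.1. Hence $c(\lambda)=2^q$. □

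## 6 Proof of Theorem 2.6 (binary tensors)

For $I\subseteq[d]$, let $x_I$ be the entry whose index is $2$ exactly in the modes belonging to $I$. Let $e_I$ be the corresponding unit tensor. For $|I|\ne1$, let $v_I$ be the configuration of $e_\emptyset+e_I$, normalized. It has $p_j=\frac12$ for $j\in I$ and $p_j=0$ otherwise. We do not assume the modes to be ordered in this section.

Feasible normalized configurations satisfy $2p_j\le\sum_ip_i$ for all $j$ [14]. It follows that the $v_I$ are the vertices of $\mathfrak P_{-1}$. Indeed, if $\sum_ip_i\ge1$, then $2p$ lies in the polytope $\{y\in[0,1]^d:\sum_iy_i\ge2\}$, whose vertices are integral. Otherwise $2p$ is a multiple, by a factor less than one, of a point of that polytope.

We use the irreducible highest weight vectors
$$f_\emptyset=x_\emptyset,\qquad f_{ij}=x_\emptyset x_{ij}-x_ix_j,$$
and Cayley's hyperdeterminant $f_{ijk}$ of the subtensor $(x_I)_{I\subseteq\{i,j,k\}}$. The weight of $f_I$ is a multiple of $v_I$. If $x_1=x_2=x_3=0$, then
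$$f_{123}=x_\emptyset^2x_{123}^2+4x_\emptyset x_{12}x_{13}x_{23}.\tag{6.1}$$

**The possible factors of $h$.** By Lemma 5.1, each $\omega_l$ with $l\in J$ is rigid and is a multiple of some $v_I$. If $|I|\ge4$, split $I$ into two parts $I',I''$ with at least two elements each. The normalized tensors $e_\emptyset+e_I$ and $e_\emptyset+e_{I'}+e_{I''}+e_I$ both have configuration $v_I$. They are not unitarily equivalent, since only the second factors between $I'$ and the other modes. Hence $|I|\in\{0,2,3\}$. Lemma 5.1 then shows that $f_l$ is proportional to $f_I$. We accordingly regard $J$ as a family of subsets of $[d]$.

By the same lemma, a sum of vertices from $J$ cannot be rewritten using any other vertex. Consider the following identities, in which $K$ is either $\emptyset$ or $\{5\}$:
$$v_I+v_{I'}=v_{I\cup I'}+v_{I\cap I'}\qquad(|I\cap I'|\ne1),$$
$$v_{123}+v_{\{1,4\}\cup K}=v_{124}+v_{\{1,3\}\cup K},\qquad v_{12}+v_{13}+v_{23}=2v_{123}+v_\emptyset .$$
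They show that the pairs in $J$ intersect each other and do not form a triangle. They also show that $J$ contains at most one triple, which then contains all the pairs. After relabeling the modes,
$$J\subseteq\{\emptyset,\ 12,\ 13,\dots,1d,\ 123\}.$$

**Counting components.** By (5.2), we must count the $D$-orbits of components of $V\setminus\{h=0\}$. Each component contains a tensor with $f_\emptyset f_{12}\cdots f_{1d}\ne0$. The real part of $U$ is connected and preserves all $f_I$, so we may arrange that $x_1=\dots=x_d=0$. Applying an element of $D$, we reach the convex set
$$C=\{x_1=\dots=x_d=0,\quad x_\emptyset,x_{12},\dots,x_{1d}>0\}.$$
If $123\notin J$, then $h$ has no zero on $C$, and $c(\lambda)=1$. If $123\in J$, then (6.1) shows that the zero set of $h$ in $C$ is the graph of $x_{23}$ as a function of the other entries. It separates $C$ into two connected parts, distinguished by the sign of $f_{123}$. This sign is $D$-invariant, so $c(\lambda)=2$.

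**When the hyperdeterminant occurs.** It remains to show that $123\in J$ if and only if
$$\ell(\lambda):=|\lambda|-p_1-p_2-p_3+2\sum_{j\ge4}p_j<0 .$$
If such an inequality holds for some triple of modes, it holds for the three largest $p_j$, which gives the form stated in the theorem.

Suppose $\ell(\lambda)<0$, and let $S$ consist of all indices except $12,13,23,123$. Then $\ell\ge0$ on $\operatorname{cone}S$, so this cone contains neither $\lambda$ nor $v_{123}$. Hence $U\cdot(V_S)_{\mathbb C}$ lies in both $N(\lambda)$ and $\{f_{123}=0\}$. Taking $\mathbf X=e_1+e_2+e_3$ in (2.1) gives $\delta(S)\le1$. So $N(\lambda)$ contains the irreducible hypersurface $\{f_{123}=0\}$, and $123\in J$.

For the converse, call a configuration *good* if it lies in the cone generated by the weights of the generators not proportional to $f_{123}$. By (5.1), a configuration $\nu$ is good if $f_{123}$ has a zero on $F(\nu)$. This applies to every $v_I$ with $I\ne123$. It also applies to the configuration $t_j$ of $\frac12(e_1+e_2+e_3+e_{123j})$, for $j\ge4$. A normalized $\lambda$ with $\ell(\lambda)=0$ satisfies
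$$\lambda=(1-2p_3)v_{12}+(1-2p_2)v_{13}+(1-2p_1)v_{23}+\sum_{j\ge4}4p_jt_j,$$
and is therefore good.

A feasible $\lambda$ with $\ell(\lambda)>0$ lies on a segment from $v_{123}$ to a convex combination of the other vertices. Since $\ell(v_{123})<0$, it lies between that combination and a point where $\ell=0$. So it is good as well. In both cases $123\notin J$. □

## 7 A globally convergent iterative method

### 7.1 Regularized Newton method

Given $G\in\mathscr P$, we regularize the Newton method of [12] in the manner of Levenberg and Marquardt. As in [8], the parameter is proportional to the residual. With
$$R_m=\Phi(\mathbf X_m)-G,\qquad L_m=\Phi'(\mathbf X_m),\qquad\eta_m=3\sqrt d\,\|R_m\|,$$
the iteration is
$$\mathbf H_m=(L_m^TL_m+\eta_mI)^{-1}L_m^TR_m,\qquad\mathbf X_{m+1}=\mathbf X_m-\mathbf H_m.\tag{7.1}$$
It stops if $R_m=0$. No line search is required.

**Theorem 7.1.** *Let $G\ne0$ be the tuple of Gram matrices of some real tensor. For almost every $\mathbf X_0\in V$, the iteration (7.1) satisfies $\Phi(\mathbf X_m)\to G$. If $G$ is also a regular value of $\Phi:V\to\mathscr P$, then these iterates converge to a solution, and the residuals converge quadratically.*

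By Sard's theorem, almost every $G\in\mathscr P$ is a regular value.

### 7.2 Convergence analysis

Let $\psi(\mathbf X)=\frac12\|\Phi(\mathbf X)-G\|^2$, and let $\lambda$ be the configuration of the eigenvalues of $G$. The number $\kappa(\lambda)$ from Section 3, which measures connectivity, also bounds the index of the saddle points of $\psi$. It is at least one because $\lambda$ is feasible.

**Lemma 7.2.** *At every critical point with $\psi>0$, the Hessian of $\psi$ has at least $\kappa(\lambda)$ negative eigenvalues.*

*Proof.* Let $\mathbf X$ be such a point and $R=\Phi(\mathbf X)-G$. Then $\nabla\psi(\mathbf X)=2\widehat R\mathbf X=0$. For every tuple $\xi$ of skew-symmetric matrices,
$$\langle[\xi,R],\Phi(\mathbf X)\rangle=\langle\mathbf X,[\widehat\xi,\widehat R]\mathbf X\rangle=0.$$
So $R$ commutes with $\Phi(\mathbf X)$, and hence with $G$. Choose orthonormal bases in which $G=\Lambda$ and $R=\operatorname{diag}a$, with $a^{(j)}$ nonincreasing on each block of equal entries of $\lambda^{(j)}$.

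Then $\mathbf X$ is supported on $\{a(w)=0\}$, and $\langle a,\lambda\rangle=-\|R\|^2<0$. For $S=\{w:a(w)\ge0\}$ we thus have $\lambda\notin\operatorname{cone}S$. Hence $\dim T_S(\mathbf X)^\perp\ge\kappa(\lambda)$.

Let $0\ne\mathbf Y\in T_S(\mathbf X)^\perp$. It is supported on $\{a(w)<0\}$. The $(p,q)$ entry of the $j$th matrix in $\Phi'(\mathbf X)[\mathbf Y]$ is
$$\langle\mathbf Y,E^{(j)}_{pq}\mathbf X+E^{(j)}_{qp}\mathbf X\rangle.$$
For $p\le q$, this vanishes unless $a^{(j)}_p<a^{(j)}_q$, and in that case $\lambda^{(j)}_p>\lambda^{(j)}_q$. We can therefore solve $[\xi,\Lambda]=\Phi'(\mathbf X)[\mathbf Y]$ with a skew-symmetric $\xi$ that is supported on these pairs and depends linearly on $\mathbf Y$. Expanding to second order gives
$$\psi\big(e^{-t\xi}\cdot(\mathbf X+t\mathbf Y)\big)=\psi(\mathbf X)+t^2\Big(\langle\mathbf Y,\widehat R\mathbf Y\rangle+\sum_j\sum_{p<q}(\xi^{(j)}_{pq})^2(a^{(j)}_p-a^{(j)}_q)(\lambda^{(j)}_p-\lambda^{(j)}_q)\Big)+O(t^3).$$
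The first term in the bracket is negative, and the others are nonpositive. So the map $\mathbf Y\mapsto\mathbf Y-\widehat\xi\mathbf X$ is injective, and the Hessian is negative definite on its image. □

*Proof of Theorem 7.1.* We have $R_{m+1}=R_m-L_m\mathbf H_m+\Phi(\mathbf H_m)$ and $\|\Phi(\mathbf H_m)\|\le\sqrt d\,\|\mathbf H_m\|^2$. From (7.1),
$$\|R_m-L_m\mathbf H_m\|^2=\|R_m\|^2-\|L_m\mathbf H_m\|^2-2\eta_m\|\mathbf H_m\|^2 .$$
Together these give
$$\|R_{m+1}\|\le\|R_m\|-2\sqrt d\,\|\mathbf H_m\|^2.\tag{7.2}$$
In particular, the iterates are bounded.

Suppose that $\|R_m\|$ has a positive limit. Since $\|\nabla\psi(\mathbf X_m)\|\le C\|\mathbf H_m\|$, inequality (7.2) yields
$$\psi(\mathbf X_m)-\psi(\mathbf X_{m+1})\ge C'\|\nabla\psi(\mathbf X_m)\|\,\|\mathbf H_m\|$$
with $C'>0$, and $\psi$ decreases strictly unless $\mathbf H_m=0$. A bounded sequence satisfying these descent conditions for an analytic function converges [1]. Its limit is a critical point with $\psi>0$.

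We show, following [20], that this happens only for a null set of starting tensors. The iteration map $\Theta$ is analytic on $\Omega=V\setminus\Phi^{-1}(G)$. This set is connected, since $\Phi^{-1}(G)$ is a proper algebraic subset of a sphere. At a critical point in $\Omega$,
$$\Theta'=I-(L^TL+\eta I)^{-1}\nabla^2\psi=(L^TL+\eta I)^{-1}(\eta I-2\widehat R).$$
This matrix is invertible, because $\widehat R$ has spectral norm at most $\sqrt d\,\|R\|$. By Lemma 7.2, it has an eigenvalue larger than one.

By the center-stable manifold theorem [25, Theorem III.7], the critical point has a neighborhood such that the points whose forward orbits remain in it form a null set. Countably many such neighborhoods cover the critical points in $\Omega$. Since $0\in\Omega$ is a critical point, $\det\Theta'$ is not identically zero. Preimages of null sets under $\Theta$ are therefore null. This proves the first claim.

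If $G$ is a regular value, then near the compact set $\Phi^{-1}(G)$ the smallest singular value of $\Phi'(\mathbf X):V\to\mathscr P$ is at least some $\sigma>0$. There we have
$$\|\mathbf H_m\|\le\|R_m\|/\sigma,\qquad\|R_m-L_m\mathbf H_m\|\le\eta_m\|R_m\|/\sigma^2.$$
Hence $\|R_{m+1}\|\le4\sqrt d\,\sigma^{-2}\|R_m\|^2$, and the steps are summable. □

## 8 Conclusions and open problems

The polytope of feasible squared higher-order singular values is the first member of a decreasing sequence of polytopes, which records the exact connectivity of the real solution sets. Disconnectedness is always inherited from a rigid configuration, and it does not prevent the global convergence of a regularized Newton method.

Several questions remain open. For $n\times n\times n$ tensors, Theorem 2.5 and padding with zeros place the largest value of $c(\lambda)$ between $2^{\lfloor\sqrt n/2\rfloor}$ and $4^n$, and we do not know its true growth. We also do not know whether the factor of two in Theorem 2.4 can be removed. Finally, Theorem 7.1 does not bound the number of steps before quadratic convergence sets in, and it does not cover the unregularized iteration of [12].
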